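# Universal Nonlinear Least Squares Prediction of Logarithmic Order in Unknown Noise, in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential prediction of a bounded real-valued individual sequence of length $n$ from noisy samples is studied. The competitors are *all* functions of the last $p=O(\ln n)$ noisy samples, and they may be tuned to the clean sequence. The noise samples are independent with zero mean. Their densities are unknown and may change with time, but have uniformly bounded variation, uniformly exponential tails, and differential entropy at least $h$. For each fixed $\epsilon\in(0,1)$, a randomized polynomial-time predictor is given whose expected squared error on the clean sequence exceeds that of any function $f$ by at most $n^{\epsilon}e^{-ph}\|f\|_2^2+O(n^{1-\kappa})$, for some $\kappa>0$.

For i.i.d. noise forming a channel of capacity $C$, the first term can be dropped when $pC\le(1-6\epsilon)\ln n$. When $p/\ln n$ tends to a finite limit above $1/C$, no predictor can replace $n^{\epsilon}$ by $n^{-\epsilon}$, whatever its running time. For known i.i.d. noise and $pC\le(1-6\epsilon)\ln n$, the method extends to causal filtering under Lipschitz losses.

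**Index Terms:** Prediction, individual sequences, nonlinear, noise, maximum likelihood, polynomial time

## 1. INTRODUCTION

Suppose that a bounded deterministic sequence $x^n$ is observed as $z[t]=x[t]+v[t]$, and that $x[t]$ must be predicted from the earlier noisy samples. The predictor is charged $\ell_n(x,\hat x)=\sum_{t=1}^n(x[t]-\hat x[t])^2$, a loss that it never sees. Without noise, a recursive least squares algorithm comes within $O(p\ln n)$ of the penalized loss $\ell_n+\delta\|\mathbf w\|^2$ of every linear predictor of order $p$ [1]. Zeitler and Singer [2] studied that algorithm in bounded noise against the linear predictor fitted to the whole noisy sequence. They set aside, as unfair, a competitor fitted to the clean sequence. Related results for linear filters are in [3, 4]. These schemes are efficient and need little knowledge of the noise law.

Much less is known once linearity is dropped. For finite alphabets, any fixed finite-state scheme can be matched asymptotically [5, 6]. For real-valued sequences, the closest work is that of Sivaramakrishnan and Weissman [7], who compete with all sliding-window denoisers. They work off line, with a known channel and with windows that are fixed or grow slowly. On-line nonparametric regression over Lipschitz functions of $p>2$ variables has regret of order $n^{1-1/p}$ [8], which gives nothing when $p$ is proportional to $\ln n$. Smoothed on-line learning exploits noise in the regressors, but it requires a class of limited combinatorial dimension, and its efficient algorithms assume an optimization oracle [9].

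We show that efficiency and ignorance of the noise law can both be kept when the competitor is an arbitrary function of $O(\ln n)$ samples, chosen with knowledge of the clean sequence and the noise law. We assume independent zero-mean noise whose densities have uniformly bounded variation and exponential tails, and we bound expected losses.

Theorem 1 is a penalized regret bound of the form used in [1, 2], with the $L^2$ norm of the function in place of $\|\mathbf w\|$. It holds for every individual sequence and is attained in polynomial time. For i.i.d. noise, Corollary 1 removes the penalty at orders below $(\ln n)/C$. Theorem 2 shows that at larger logarithmic orders the weight of the penalty is optimal on the scale of powers of $n$. In these two respects, neither unlimited computation nor knowledge of the noise law helps. Theorem 3 treats filtering and other losses when the noise is i.i.d. and known.

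The predictor is an entropy-penalized form of the Kiefer–Wolfowitz mixture estimator [10], whose use in batch Gaussian compound decision problems was analyzed in [11, 12]. Batch accuracy does not suffice here, since the next window of an individual sequence need not resemble a typical past window. The main new step, Lemma 3, shows that the estimator has small *relative* error *at the next observation*, on average over time, in whatever order the windows arrive. We use uniform stability in the sense of [13] and the be-the-leader inequality [14, 15]. Thresholds set by mutual information are familiar from channel resolvability and importance sampling [16, 17]. A noise-free threshold for the number of contexts is given in [18].

## 2. UNIVERSAL NONLINEAR PREDICTION FROM NOISY SAMPLES

We scale the data so that $|x[t]|\le1$. The sequence is fixed before the noise is drawn. The $v[t]$ are independent with zero mean, and have densities $g_t$ such that

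$$\operatorname{TV}(g_t)\le K,\qquad E\,e^{|v[t]|/A}\le3. \tag{1}$$

Here $A,K\ge1$, and TV is the total variation of a function on $\mathbb R$. Uniform, Gaussian and Laplace noise all qualify. The density $g_t$ may depend on $t$ and on the clean sequence in any way.

Let $h$ be the smallest of the differential entropies $h(g_t)$. Since $g_t\le K$, and by comparison with a Laplace density, $-\ln K\le h(g_t)\le\ln(6A)$.

Fix $\lambda\ge1$ and $0<\epsilon<1$, and consider orders $1\le p\le\lambda\ln n$. A lead-in of $\lfloor\lambda\ln n\rfloor$ samples before time 1 is observed but not scored. Write $\mathbf z_t=(z[t-1],\dots,z[t-p])$, and let $w_t$ be its density on $\mathbb R^p$. For measurable $f:\mathbb R^p\to\mathbb R$, put

$$\ell_n(x,f)=\sum_{t=1}^n\big(x[t]-f(\mathbf z_t)\big)^2,\qquad \|f\|^2=\int f^2 .$$

The best batch predictor minimizes $E\ell_n(x,f)+\delta\|f\|^2$. It is

$$f^*(y)=\frac{\sum_{t=1}^n x[t]\,w_t(y)}{\delta+\sum_{t=1}^n w_t(y)}. \tag{2}$$

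The sequential predictor is given neither the $x[t]$ nor the $w_t$, even after time $t$.

Below, $c$ denotes positive constants that depend only on $A,K,\lambda,\epsilon$, and $n$ is assumed to exceed such a constant. We write $[y]_a$ for $y$ clipped to $[-a,a]$. Running time counts operations on real numbers, including logarithms, exponentials and uniform random draws.

### 2.1. Pth-order Nonlinear Prediction

The predictor uses a fixed list of densities. Let $B=\lceil A\rceil+1$, and let $\mathcal I_l$ be the set of the $2Bl2^l$ dyadic intervals of length $2^{-l}$ in $[-Bl,Bl)$. Let $k$ be the constant chosen in Lemma 1. There are two kinds of one-dimensional densities.

- A *coarse* density is the normalization of a nonzero function that is constant on each interval of $\mathcal I_k$, vanishes elsewhere, and takes values in $2^{-k}\mathbb Z\cap[0,K]$. These form a finite set $\Phi$, and each has cost 0.
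- A *fine* density is uniform on an interval of $\mathcal I_l$ for some $l>k$. It has cost $l$.

Let $\varphi_1,\dots,\varphi_J$ be all products of $p$ such densities whose total cost is at most $T=2p+2\log_2n$. Then

$$J\le4^T\Big(|\Phi|+\sum_{l\ge1}|\mathcal I_l|4^{-l}\Big)^p=4^T(|\Phi|+4B)^p\le n^c .$$

Given $\delta>0$, put $\theta=n^{-\epsilon/8}$ and

$$\psi_j=\min\{\varphi_j,\theta^2\delta\},\qquad D_{\mathbf a}=1+\frac1\delta\sum_{j=1}^Ja_j\psi_j,\qquad \mathbf a\in[0,\infty)^J .$$

Given weights $\alpha_s\in[\frac12,\frac32]$, each a function of $z[s]$, define

$$F_t(\mathbf a)=\sum_{s=1}^t\alpha_s\ln D_{\mathbf a}(\mathbf z_s)-\delta\int\big(D_{\mathbf a}-1-\ln D_{\mathbf a}\big)-\theta\sum_{j=1}^J\Big(a_j\ln(Ja_j)-a_j+\frac1J\Big). \tag{3}$$

Both subtracted terms are nonnegative. The function $F_t$ is strictly concave, tends to $-\infty$ at infinity, and has infinite inward derivative on the boundary. It therefore has a unique maximizer, whose entries are positive. Let $\hat D_t$ be the corresponding function $D_{\mathbf a}$.

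Let $L=n^\kappa$, with $\kappa$ specified below. For a function $\chi:\mathbb R\to\mathbb R$, we solve (3) twice. The weights $\alpha_s=1$ give $\hat D_t^0$, and the weights $\alpha_s=1+[\chi(z[s])/L]_{1/2}$ give $\hat D_t^\chi$. Set

$$\hat m[t]=\left[L\left(\frac{\hat D^\chi_{t-1}(\mathbf z_t)}{\hat D^0_{t-1}(\mathbf z_t)}-1\right)\right]_1 . \tag{4}$$

With $\chi(z)=z$, this is the prediction for a given pair $(p,\delta)$. The final predictor combines $O(\ln^2n)$ such pairs.

**Theorem 1.** *Fix $A,K,\lambda\ge1$ and $0<\epsilon<1$. There are $\kappa>0$ and a randomized sequential predictor $\hat x$, which is given only these four numbers and $n$ and uses at most $n^c$ operations, with the following property. For every sequence with $|x[t]|\le1$, all independent zero-mean noise satisfying (1), every $p\le\lambda\ln n$, and every measurable $f:\mathbb R^p\to\mathbb R$,*

$$E\ell_n(x,\hat x)\le E\ell_n(x,f)+n^{\epsilon}e^{-ph}\|f\|^2+c\,n^{1-\kappa}. \tag{5}$$

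For i.i.d. noise, $e^{ph}$ is roughly the volume over which the noise spreads one clean window. The competitor thus pays about $n^\epsilon$ for each such volume on which its prediction is of order one. It may be arbitrarily irregular there.

Noise is essential. Without it, let the $x[t]$ be drawn independently from a continuous law. The function that maps each $x[t-1]$ to $x[t]$ and vanishes elsewhere has zero loss and zero norm, while every sequential predictor has loss of order $n$ on average.

To prove Theorem 1, fix for now $p$ and a value $\delta$ such that

$$e^{-1}n^\epsilon e^{-ph}\le\delta\le n^\epsilon e^{-ph}. \tag{6}$$

Then $\theta^2\delta\ge n^{\epsilon/2}e^{-ph}$.

The inequality $e^y\le1+y+y^2e^{|y|}/2$ shows that a bound on $Ee^{|Y|/a}$ implies

$$Ee^{\nu Y}\le\exp\big(\nu EY+c'\nu^2\big),\qquad|\nu|\le1/(2a), \tag{7}$$

where $c'$ depends only on $a$ and on that bound. For $Y=\ln g_t(v[t])$, the Cauchy–Schwarz inequality and (1) give $Ee^{|Y|/2}\le\sqrt K+\int\sqrt{g_t}\le\sqrt K+\sqrt{6A}$. Hence there is $c_0=c_0(A,K)$ with

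$$E\,g_t(v[t])^{\nu}\le\exp\big(-\nu h(g_t)+c_0\nu^2\big),\qquad|\nu|\le\tfrac14 . \tag{8}$$

From here on, let $\nu=\min\{1/4,\ \epsilon/(8c_0\lambda)\}$ and $\kappa=\nu\epsilon/20$. In particular, $\theta\le n^{-5\kappa}$.

The first lemma shows that the list represents every admissible window density, even after truncation.

**Lemma 1.** *The constant $k$ can be chosen so that, for each $t$, there are deterministic $q_{tj}\ge0$ with $\sum_jq_{tj}\le1$ for which $\tilde w_t=\sum_jq_{tj}\psi_j$ satisfies*

$$\tilde w_t\le w_t\ \text{ a.e.},\qquad\int(w_t-\tilde w_t)\le2n^{-5\kappa}.$$

*Proof:* Let $u$ be the density of one noisy sample. On each $I\in\mathcal I_l$, let $u_l$ equal $\inf_Iu$ rounded down to a multiple of $2^{-l}$, and let $u_l=0$ elsewhere. Then $u_l\le u_{l+1}\le u$. Accounting for oscillation, rounding and tails,

$$\int(u-u_l)\le K2^{-l}+2Bl2^{-l}+3e^{-l}\le cl2^{-l}.$$

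Thus $u=u_k+\sum_{l>k}(u_l-u_{l-1})$ a.e. This writes $u$ as a mixture of one coarse density, of weight $\omega=\int u_k\ge1-ck2^{-k}$, and of fine densities. Those of cost $l$ have total weight at most $cl2^{-l}$.

Draw a component $\phi$ from this mixture, and then a point $y$ from $\phi$. We have

$$E\phi(y)^\nu\le\omega^{-\nu}\int u^{1+\nu}+c\sum_{l>k}l2^{-l/2},\qquad E\,2^{\operatorname{cost}(\phi)/2}\le1+c\sum_{l>k}l2^{-l/2}.$$

The constants here do not depend on $k$. By (8) and the bounds on $h$, a sufficiently large constant $k$ makes the first expectation at most $e^{-\nu h+2c_0\nu^2}$ and the second at most 2.

Do this independently in the $p$ coordinates. This represents $w_t$ as a mixture of products $\varphi$, together with a point $y$ drawn from $\varphi$. By Markov's inequality,

$$P\{\operatorname{cost}(\varphi)>T\}\le2^{p-T/2}=1/n,$$

$$P\{\varphi(y)>\theta^2\delta\}\le n^{-\nu\epsilon/2}e^{2c_0\nu^2p}\le n^{-\nu\epsilon/4}=n^{-5\kappa}.$$

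Let $q_{tj}$ be the mixture weight of $\varphi_j$. The mass lost by omitting costly products and truncating the others is at most the sum of these two probabilities. ∎

Next, no single observation has much influence on the fit, at any point of $\mathbb R^p$.

**Lemma 2.** *The maximizer of $F_t$ lies in $[e^{-1/\theta}/J,\ 3n/\theta]^J$, and $0\le\ln\hat D_t\le c\ln n$. Adding, deleting or changing one pair $(\alpha_s,\mathbf z_s)$ changes $\ln\hat D_t(y)$ by at most $\theta$ for every $y$.*

*Proof:* The stationarity conditions are

$$\sum_{s=1}^t\frac{\alpha_s\psi_j(\mathbf z_s)}{\delta\hat D_t(\mathbf z_s)}+\int\frac{\psi_j}{\hat D_t}=\int\psi_j+\theta\ln(Ja_j). \tag{9}$$

Since $\int\psi_j\le1$, they give $\theta\ln(Ja_j)\ge-1$. Multiplying (9) by $a_j$ and using $\hat D_t\ge1$ and $a_j\psi_j\le\delta\hat D_t$ gives $\theta a_j\ln(Ja_j)\le3n/2$. Hence $a_j\le3n/\theta$, and the bound on $\hat D_t$ follows.

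Now let one weight $\alpha_s$ vary in $[0,\frac32]$. At the maximizer, put $H=-\nabla^2F_t$ and $\mathbf r(y)=\nabla_{\mathbf a}\ln D_{\mathbf a}(y)$. The first two terms of (3) are concave, so $H\succeq\theta\operatorname{diag}(1/a_j)$. Since $\psi_j\le\theta^2\delta$,

$$\mathbf r(y)^{\mathsf T}H^{-1}\mathbf r(y)\le\frac1\theta\sum_j\frac{a_j\psi_j(y)^2}{\delta^2\hat D_t(y)^2}\le\theta\,\frac{\hat D_t(y)-1}{\hat D_t(y)^2}\le\frac\theta4 .$$

By the implicit function theorem, the derivative of $\ln\hat D_t(y)$ with respect to $\alpha_s$ is $\mathbf r(y)^{\mathsf T}H^{-1}\mathbf r(\mathbf z_s)$. By Cauchy–Schwarz, its magnitude is at most $\theta/4$. A pair is changed by lowering one weight to zero and raising another from zero, a total movement of at most 3. ∎

Let $\bar\alpha_s=E\alpha_s$. The quantity that $\hat D_t$ estimates is the deterministic function

$$D_t=1+\frac1\delta\sum_{s=1}^t\bar\alpha_s\tilde w_s .$$

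Relative error is measured by the metric $d(a,b)=\min\{1,|\ln(a/b)|\}$.

**Lemma 3.** *Under the assumptions of Theorem 1 and (6),*

$$\frac1n\sum_{t=1}^nE\,d\big(\hat D_{t-1}(\mathbf z_t),D_t(\mathbf z_t)\big)\le c\,n^{-2\kappa}.$$

*Proof:* The pair $(\alpha_s,\mathbf z_s)$ is a function of $v[s-p],\dots,v[s]$. Replace this block by an independent copy, and let $\hat D_t^{(s)}$ be the resulting fit. It has the same law as $\hat D_t$ and is independent of $(\alpha_s,\mathbf z_s)$. At most $2p+1$ pairs have changed, so Lemma 2 gives

$$\sup_y\big|\ln\hat D_t^{(s)}(y)-\ln\hat D_t(y)\big|\le\beta:=(2p+1)\theta .$$

Also, $\alpha_s$ is independent of $\mathbf z_s$. Therefore, for all $s,t,j$,

$$\bar\alpha_sE\int\frac{w_s\psi_j}{\hat D_t}\le e^\beta E\,\frac{\alpha_s\psi_j(\mathbf z_s)}{\hat D_t(\mathbf z_s)}, \tag{10}$$

$$\Big|E\big[\alpha_s\ln\hat D_t(\mathbf z_s)\big]-\bar\alpha_sE\int w_s\ln\hat D_t\Big|\le2\beta . \tag{11}$$

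Put $\rho_t=D_t/\hat D_t$ and $\xi=n^{-5\kappa}\ln n$, so that $\beta\le c\xi$. We bound the averages of $\rho_t-1$ and of $-\ln\rho_t$ from above. Together, the two bounds force $\rho_t$ to be near 1.

*First bound.* Sum (10) over $s\le t$, divide by $\delta$, and add $E\int\psi_j/\hat D_t$. Using $\tilde w_s\le w_s$, then (9), and then $\ln(Ja_j)\le c\ln n$, we obtain

$$E\int\psi_j\rho_t\le e^\beta\Big(\int\psi_j+c\theta\ln n\Big)\le\int\psi_j+c\xi .$$

This holds for every $j$. Multiplying by $q_{tj}$ and summing gives

$$E\int\tilde w_t(\rho_t-1)\le c\xi . \tag{12}$$

*Second bound.* Let $M_t=\max F_t$. Evaluating $F_t$ at the maximizer of $F_{t-1}$ gives

$$M_t\ge M_{t-1}+\alpha_t\ln\hat D_{t-1}(\mathbf z_t),\qquad M_0\ge F_0(0)=-\theta .$$

Lemma 2 gives $\ln\hat D_{t-1}\ge\ln\hat D_t-\theta$. Using (11), $w_t\ge\tilde w_t$ and $\ln\hat D_t\ge0$, we get

$$EM_n\ge\sum_{t=1}^n\bar\alpha_tE\int\tilde w_t\ln\hat D_t-cn\xi . \tag{13}$$

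For an upper bound on $EM_n$, discard the last term of (3) and apply (11). By Lemmas 1 and 2, replacing each $w_s$ by $\tilde w_s$ costs at most $c\xi$. Since $\sum_s\bar\alpha_s\tilde w_s=\delta(D_n-1)$,

$$EM_n\le\delta\,E\int\big(D_n\ln\hat D_n-\hat D_n+1\big)+cn\xi .$$

At each point, the integrand is largest when $\hat D_n=D_n$. Its value is then

$$\int_1^{D_n}\ln u\,du\le\sum_{t=1}^n(D_t-D_{t-1})\ln D_t=\frac1\delta\sum_{t=1}^n\bar\alpha_t\tilde w_t\ln D_t .$$

Comparison with (13) yields

$$-\sum_{t=1}^n\bar\alpha_tE\int\tilde w_t\ln\rho_t\le cn\xi . \tag{14}$$

*Combination.* Multiply (12) by $\bar\alpha_t$, sum over $t$, and add (14). Since $\bar\alpha_t\ge\frac12$ and $\rho-1-\ln\rho\ge d(\rho,1)^2/3$,

$$\sum_{t=1}^nE\int\tilde w_t\,d(\rho_t,1)^2\le cn\xi . \tag{15}$$

Finally, pass from $\hat D_{t-1}$ to $\hat D_t$ and then to $\hat D_t^{(t)}$, which is independent of $\mathbf z_t$. This gives

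$$E\,d\big(\hat D_{t-1}(\mathbf z_t),D_t(\mathbf z_t)\big)\le\theta+\beta+2n^{-5\kappa}+E\int\tilde w_t\,d(\rho_t,1).$$

By (15) and Cauchy–Schwarz, the average over $t$ is at most $c\sqrt\xi\le cn^{-2\kappa}$. ∎

The ratio in (4) therefore reproduces a weighted average of clean quantities.

**Lemma 4.** *In the setting of Lemma 3, suppose that $\mu_s=E\chi(z[s])$ lies in $[-1,1]$ and $E\chi(z[s])^2\le V$ for all $s$. Let*

$$m_t(y)=\frac{\sum_{s=1}^t\mu_s\tilde w_s(y)}{\delta+\sum_{s=1}^t\tilde w_s(y)} .$$

*Then*

$$\sum_{t=1}^nE\big|\hat m[t]-m_t(\mathbf z_t)\big|\le(c+2V)\,n^{1-\kappa}. \tag{16}$$

*The same bound holds for a randomized implementation that uses $n^c$ operations and the values $\chi(z[s])$.*

*Proof:* Clipping $\chi(z[s])$ at $L/2$ changes its mean by at most $2V/L$. Hence $L(D_t^\chi/D_t^0-1)$ is within $2V/L$ of $m_t\in[-1,1]$.

Let $e_t$ be the sum of the two errors $d(\hat D_{t-1}(\mathbf z_t),D_t(\mathbf z_t))$, one for each choice of weights. We have $D_t^\chi/D_t^0\le3/2$. If $e_t<1$, the ratio in (4) thus differs from $D_t^\chi(\mathbf z_t)/D_t^0(\mathbf z_t)$ by at most $3e_t$, and so

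$$|\hat m[t]-m_t(\mathbf z_t)|\le3Le_t+2V/L .$$

If $e_t\ge1$, this holds trivially. Lemma 3 now gives (16).

It remains to maximize (3) efficiently. The only integral in $\partial F_t/\partial a_j$ is

$$\int\psi_j\Big(1-\frac1{D_{\mathbf a}}\Big)=E_{y\sim\varphi_j}\left[\frac{\psi_j(y)}{\varphi_j(y)}\Big(1-\frac1{D_{\mathbf a}(y)}\Big)\right].$$

The variable in brackets lies in $[0,1]$, and $\varphi_j$ is a product of explicit step densities. On the box of Lemma 2, one draw from each $\varphi_j$ therefore gives an unbiased gradient estimate of norm at most $cn\sqrt J$.

For a concave function on a compact convex set of diameter $R$, with unbiased gradient estimates of norm at most $S$, averaged projected stochastic gradient ascent has expected suboptimality at most $RS/\sqrt N$ after $N$ steps [19]. Here $R\le3n\sqrt J/\theta$, and $F_t$ is strongly concave on the box with modulus $\theta^2/(3n)$. So $n^c$ steps find the maximizer to within expected $\ell_1$ distance $1/n$. Since $|\ln D_{\mathbf a}-\ln D_{\mathbf a'}|\le\|\mathbf a-\mathbf a'\|_1$, this adds at most $2/n$ to each $Ee_t$. ∎

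We can now finish the proof of Theorem 1. Take $\chi(z)=z$, so that $\mu_s=x[s]$ and $V\le c$. Then $m_t$ is a running version of (2). For each $y$, the number $m_t(y)$ minimizes

$$b\mapsto\delta b^2+\sum_{s=1}^t\tilde w_s(y)(x[s]-b)^2 .$$

The minimum is zero at $t=0$, and at step $t$ it grows by at least $\tilde w_t(y)(x[t]-m_t(y))^2$. This is the be-the-leader argument, and it gives

$$\sum_{t=1}^n\tilde w_t(y)\big(x[t]-m_t(y)\big)^2\le\delta f(y)^2+\sum_{t=1}^nw_t(y)\big(x[t]-f(y)\big)^2 .$$

Integrating over $y$ and using Lemma 1,

$$\sum_{t=1}^nE\big(x[t]-m_t(\mathbf z_t)\big)^2\le E\ell_n(x,f)+\delta\|f\|^2+8n^{1-5\kappa}.$$

Squared error is 4-Lipschitz on $[-1,1]$. Lemma 4 thus proves (5) for the predictor (4) whenever (6) holds.

To remove the knowledge of $p$ and $h$, run (4) for every $p\le\lambda\ln n$ and every $\delta=e^i$ with integer $|i|\le c\ln n$. For each $p$, one of these values satisfies (6). There are $M\le c\ln^2n$ predictors, all with values in $[-1,1]$ and all running in polynomial time.

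Combine them by projected on-line gradient descent on the simplex, using the observable loss $(z[t]-\hat x[t])^2$. With step size $\gamma$, the regret against each of them is at most $1/\gamma+(\gamma/2)\sum_t\|\nabla_t\|^2$, where $\nabla_t$ is the gradient at time $t$ [20]. Here $E\|\nabla_t\|^2\le cM$, so $\gamma=(nM)^{-1/2}$ gives expected regret at most $c\sqrt{nM}\le cn^{1-\kappa}$.

Every sequential prediction satisfies $E(z[t]-\hat x[t])^2=E(x[t]-\hat x[t])^2+Ev[t]^2$. The same regret bound therefore holds for the clean loss, and Theorem 1 follows. ∎

### 2.2. The Penalty and the Order

In this section the noise is i.i.d. with density $g$ and entropy $h$. Let $C=\sup I(X;X+v)$, where the supremum is over laws of $X$ on $[-1,1]$. By (1), $0<C<\infty$. Define the unpenalized regret and the effective number of windows by

$$R_n(x,p)=E\ell_n(x,\hat x)-\inf_fE\ell_n(x,f),\qquad N_p(x)=\int\max_{1\le t\le n}w_t .$$

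The number $N_p(x)$ is at most the number of distinct clean windows. The ratio $N_p(x)/n$ is the best probability of recovering a uniformly chosen time $t$ from $\mathbf z_t$.

**Corollary 1.** *Let the noise be i.i.d. with zero mean and satisfy (1), and let $\hat x$ be the predictor of Theorem 1. For every sequence with $|x[t]|\le1$ and every $p\le\lambda\ln n$:*

*(a) $R_n(x,p)\le n^{2\epsilon}N_p(x)+cn^{1-\kappa}$.*

*(b) If $pC\le(1-6\epsilon)\ln n$, then $R_n(x,p)\le cn^{1-\kappa'}$, where $\kappa'>0$ depends only on $A,K,\lambda,\epsilon$.*

By part (a), the batch predictor can keep an advantage of order $n$ only on sequences whose noisy windows reveal their own position with probability at least of order $n^{-2\epsilon}$.

*Proof:* The infimum may be restricted to $|f|\le1$. Apply (5) to $f1_G$, where $G$ is a set of volume $|G|$. This gives

$$R_n(x,p)\le n^\epsilon e^{-ph}|G|+\sum_{t=1}^nP\{\mathbf z_t\notin G\}+cn^{1-\kappa}. \tag{17}$$

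Markov's inequality and (8), with exponent $-\nu$, give

$$P\{w_t(\mathbf z_t)<n^{-\epsilon}e^{-ph}\}\le n^{-\nu\epsilon}e^{c_0\nu^2p}\le n^{-\kappa}. \tag{18}$$

For (a), take $G=\{\max_tw_t\ge n^{-\epsilon}e^{-ph}\}$, whose volume is at most $n^\epsilon e^{ph}N_p(x)$.

For (b), we use the fact that a channel of finite capacity $C$ has an output law from which every conditional output law has relative entropy at most $C$ [21]. Let $Q$ be the density of its absolutely continuous part. Put $Q_1(y)=Q(y)+\frac{\epsilon}{2\lambda}e^{-|y|}$, so that $\int Q_1^{\otimes p}\le n^\epsilon$.

For $|x|\le1$, the variable $Y=\ln\big(g(v)/Q_1(x+v)\big)$ satisfies $EY\le C$, $Y\le c+|v|$ and $Ee^{-Y}\le2$. Thus $Ee^{|Y|/A}\le c$. By (7), $Ee^{\nu'Y}\le e^{\nu'(C+\epsilon/\lambda)}$ for some constant $\nu'>0$. Hence

$$P\{w_t(\mathbf z_t)>n^{1-4\epsilon}Q_1^{\otimes p}(\mathbf z_t)\}\le n^{-\nu'(1-4\epsilon)}n^{\nu'(1-5\epsilon)}=n^{-\nu'\epsilon}.$$

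Take $G=\{Q_1^{\otimes p}\ge n^{-1+3\epsilon}e^{-ph}\}$. Together with (18), the last bound shows that

$$n^\epsilon e^{-ph}|G|\le n^{1-\epsilon},\qquad P\{\mathbf z_t\notin G\}\le n^{-\kappa}+n^{-\nu'\epsilon}. \tag{19}$$

Now apply (17). ∎

At larger orders a penalty is unavoidable, and its weight in (5) is essentially the smallest possible.

**Theorem 2.** *Let the noise be i.i.d. with zero mean and satisfy (1), and let $p/\ln n\to\lambda'$ with $1/C<\lambda'<\infty$. There is $c_1>0$ such that, for every $\epsilon>0$ and all large $n$, the following holds. For every sequential predictor, possibly randomized and designed for $g$, there are a sequence with $|x[t]|\le1$ and a function $f$ such that*

$$E\ell_n(x,\hat x)\ge E\ell_n(x,f)+n^{-\epsilon}e^{-ph}\|f\|^2+c_1n .$$

*Proof:* We use Shannon's random coding argument with threshold decoding [22], taking the overlapping windows as codewords. Choose a law $P_X$ on $[-1,1]$ and a number $r$ with $1/\lambda'<r<I(X;X+v)$. Draw all $x[t]$ independently from $P_X$, and let $Q$ be the density of $X+v$. Averaged over this draw, every sequential predictor has loss at least $n\operatorname{Var}(X)$, and $\operatorname{Var}(X)>0$.

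Given the sequence, define for $1\le s\le n$

$$G_s=\big\{y:\ w_s(y)>e^{pr}Q^{\otimes p}(y),\ \ w_s(y)\ge n^{-\epsilon/2}e^{-ph}\big\}.$$

Let $f(y)=x[s]$ if $s$ is the only index with $y\in G_s$, and let $f(y)=0$ if there is no unique such index. Since $|G_s|\le n^{\epsilon/2}e^{ph}$, the penalty is at most $n^{1-\epsilon/2}$. By the law of large numbers, $P\{\mathbf z_t\in G_t\}\to1$, and this probability does not depend on $t$.

For $s\ne t$, we claim that

$$E\,\frac{w_s(\mathbf z_t)}{Q^{\otimes p}(\mathbf z_t)}=E\prod_{i=1}^p\frac{g(z[t-i]-x[s-i])}{Q(z[t-i])}\le1 .$$

If $s<t$, integrate out the $z[t-i]$ in the order $i=1,\dots,p$. If $s>t$, use the reverse order. At each step, $z[t-i]$ has density $Q$ and is independent of all other variables still present, so its factor has conditional mean at most 1.

By Markov's inequality, $\mathbf z_t$ lies in some $G_s$ with $s\ne t$ with probability at most $ne^{-pr}\to0$. The average loss of $f$ is therefore $o(n)$. Some realization of the sequence gives the claim with $c_1=\operatorname{Var}(X)/2$. ∎

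### 2.3. Filtering and Other Losses

Lemma 4 is not tied to squared error. When the noise law is known, it estimates enough moments of the clean sample to handle other losses. It also lets the estimate use the current sample $z[t]$. As in [6], we regard a filter as choosing a map from $z[t]$ to an estimate.

**Theorem 3.** *Let the noise be i.i.d. with zero mean and a density $g$ satisfying (1), whose values, entropy and moments are available. Let $\Lambda:[-1,1]^2\to[0,1]$ be a given loss that is 1-Lipschitz in each argument, and fix $\eta>0$. For all large $n$, and every $p\le\lambda\ln n$ with $pC\le(1-6\epsilon)\ln n$, there is a randomized causal filter, running in time polynomial in $n$, such that*

$$\sum_{t=1}^nE\Lambda(x[t],\hat x[t])\le\sum_{t=1}^nE\Lambda\big(x[t],f(z[t],\mathbf z_t)\big)+\eta n$$

*for every sequence with $|x[t]|\le1$ and every measurable $f:\mathbb R^{p+1}\to[-1,1]$.*

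*Proof:* Round $f$ to a finite grid $\mathcal A\subset[-1,1]$, at a cost of at most $\eta n/4$. A rule $\pi$ assigns to each $z$ a distribution on $\mathcal A$. Its risk

$$U(x,\pi)=\int\sum_{b\in\mathcal A}\pi_b(z)\Lambda(x,b)g(z-x)\,dz$$

is $(K+1)$-Lipschitz in $x$.

For an integer $N$, put $x_i=2i/N-1$ for $0\le i\le N$. Let $P_i(x)$ be the probability that the average of $N$ independent signs with mean $x$ equals $x_i$. These are the Bernstein polynomials, and

$$\Big|U(x,\pi)-\sum_iP_i(x)U(x_i,\pi)\Big|\le\frac{K+1}{\sqrt N}. \tag{20}$$

Fix $N$ so that the right side is at most $\eta/8$. Put

$$\bar g(z)=\sum_ig(z-x_i),\qquad r_i(z,b)=\frac{\Lambda(x_i,b)g(z-x_i)}{\bar g(z)}\in[0,1],$$

with $0/0=0$. Fix $\tau>0$ such that $2(N+1)\tau\ln|\mathcal A|\le\eta/4$.

The map $\chi\mapsto E\chi(\cdot+v)$ is triangular with unit diagonal on polynomials. There are thus polynomials $\chi_i$ with $E\chi_i(x+v)=P_i(x)$, and their second moments are bounded uniformly for $|x|\le1$. Apply Lemma 4 to each $\chi_i$ with $\delta=n^\epsilon e^{-ph}$, obtaining $\hat m_i[t]$ and $m_{t,i}$. The filter outputs $b\in\mathcal A$ with probability proportional to

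$$\exp\Big(-\frac1\tau\sum_i\hat m_i[t]\,r_i(z[t],b)\Big).$$

Let $\pi_t(y,z)$ be this distribution with $m_{t,i}(y)$ in place of $\hat m_i[t]$ and $z$ in place of $z[t]$. The filter's distribution is within $\ell_1$ distance $2\tau^{-1}\sum_i|\hat m_i[t]-m_{t,i}(\mathbf z_t)|$ of $\pi_t(\mathbf z_t,z[t])$. By Lemma 4, their total expected losses differ by $o(n)$, uniformly in the sequence.

Write $\Omega(\pi)=\sum_b\pi_b\ln(|\mathcal A|\pi_b)\in[0,\ln|\mathcal A|]$. For fixed $(y,z)$, the distribution $\pi_t(y,z)$ minimizes

$$\tau\delta\,\Omega(\pi)+\sum_{s=1}^t\tilde w_s(y)\Big(\sum_{i,b}P_i(x[s])\pi_br_i(z,b)+\tau\Omega(\pi)\Big).$$

Apply the be-the-leader argument, comparing with the point mass at $f(z,y)$. It gives

$$\sum_{t,i}\tilde w_t(y)P_i(x[t])\Big(\sum_b\pi_{t,b}(y,z)r_i(z,b)-r_i(z,f(z,y))\Big)\le\tau\ln|\mathcal A|\Big(\delta+\sum_t\tilde w_t(y)\Big).$$

Integrate against $\bar g(z)\,dz\,dy$ over $z\in\mathbb R$ and $y\in G$, where $G$ is the set in (19). The right side becomes at most $(N+1)\tau\ln|\mathcal A|\,(\delta|G|+n)\le\eta n/4$. By (20), returning to the true risks costs at most $\eta n/4$. By Lemma 1 and (19), restoring $w_t$ and the complement of $G$ costs $o(n)$. The total regret is at most $3\eta n/4+o(n)$. ∎

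### 2.4. An Example

Take noise uniform on $[-1/5,1/5]$, which is the noise level simulated in [2]. Then $h=\ln(2/5)$, and the penalty weight in (5) is $n^\epsilon(5/2)^p$. The output lies in an interval of length $12/5$, and the six equiprobable inputs $\pm1/5,\pm3/5,\pm1$ make it uniform. Hence $C=\ln6$.

With $\epsilon<1/6$, and without being told the noise law, the predictor asymptotically matches every nonlinear predictor of order up to $(1-6\epsilon)\log_6n$, on every bounded sequence. By Theorem 2, no method does so at any fixed multiple of $\log_6n$ greater than one.

On structured sequences the same predictor goes further. Suppose that $x^n$ is a concatenation, in any order, of words of length $p$ from an unknown vocabulary of at most $n^{0.4}$ real waveforms. Then $N_p(x)=O(pn^{0.8})$. For $\epsilon<0.1$, Corollary 1(a) gives vanishing normalized regret for every $p\le\lambda\ln n$, however large the constant $\lambda$.

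## 3. CONCLUSION

For independent zero-mean noise satisfying (1), a penalized least squares guarantee holds against all predictors of logarithmic order, including those tuned to the clean sequence. It is achieved in polynomial time without knowing the noise densities. For i.i.d. noise, the weight of the penalty and the range of orders in which it can be dropped are both optimal to first order on the logarithmic scale.

The degree of the polynomial running time is large and grows as $\epsilon$ decreases. The remainder $n^{1-\kappa}$ is also far larger than the logarithmic regret available for linear predictors. We do not claim that either is optimal.
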